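# What Are Additional Campaign Phases Worth? Sharp Bounds on Multiphase Katz Centrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much more a camp can achieve in a social network by campaigning in $p$ phases than in one, with the same budget. We use the multiphase DeGroot-Friedkin model of Dhamal, Ben-Ameur, Chahed, and Altman, with nonnegative influence weights, positive bias weights, and camp weights that do not depend on the biases. For fixed $p$, the largest possible ratio on $n$ nodes is $(1+o(1))(c\ln n)^{p-1}/(p-1)!$. The constant is $c=1$ for general networks. It is $c=2/3$ for simple undirected graphs in which each node weights its neighbors equally. It is $c=1/4$ for such graphs if, in addition, all nodes have the same bias weight or the same camp weight. When $p$ is proportional to $\ln n$, the largest ratio is a power of $n$, and we determine its exponent in all three cases. The undirected bounds rest on an entropy inequality for Green functions. As a byproduct, we obtain the optimal exponent of $n$ in the factor by which a node's PageRank can grow when the odds of the damping factor are multiplied by a constant.

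## 1 Introduction

A camp that wants a population to adopt its opinion has two resources, money and time. Dhamal, Ben-Ameur, Chahed, and Altman [1] model the second by letting a campaign run in phases. Opinions settle in each phase and become the biases of the next. The effect of investing on node $i$ in the last phase is governed by its Katz centrality $r_i$. The effect of investing $q-1$ phases earlier is governed by its $q$-phase Katz centrality $r_i^{(q)}$.

These centralities tell a camp what to do on a given network. They leave open how much an early start can be worth. Suppose one camp may start a phase before its rival. By what factor might the rival have to raise its budget to compensate?

With nonnegative weights, the definitions give $r_i^{(2)}\le n\,r_i$. A polynomial gap looks plausible, since a node could persuade an influential follower in one phase, who then persuades everyone else in the next. However, opinions reach a steady state within each phase, so a part of every such chain of influence is already counted in $r_i$. We show that this limits the gap to about $\ln n$. We then determine the worst case, with its leading constant, for every fixed number of phases.

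## 2 Related Work

The underlying dynamics is due to Friedkin and Johnsen [2]. Gionis, Terzi, and Tsaparas [3] study the maximization of the sum of opinions in a single phase. Multiphase Katz centrality is introduced in [1], which derives the optimal two-phase strategies and a formula for the loss of a myopic camp. It mentions the possible benefit of further phases as a future direction. Its sequel [4] treats camp weights that depend on the biases. Neither paper bounds the ratio between the multiphase and single-phase optima. Dhamal [5] examines the effect of the number of phases in cascade diffusion, where the benefit comes from adapting to observations.

When all bias weights are equal, our question is related to the dependence of PageRank on its damping factor. Langville and Meyer [6] give additive bounds on the derivative, and Boldi, Santini, and Vigna [7] give formulas for the derivatives of all orders. Farnan and Kenter [8] study the largest Euclidean distance between two PageRank vectors of a graph. Henning, van der Hofstad, and Litvak [9] show that on undirected graphs, $n$ times the PageRank of a node is at most its degree.

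It is well known that walks of length much more than $(\ln n)/\alpha$ contribute little to PageRank with restart probability $\alpha$; see, for example, [10]. For equal bias weights this already yields a logarithmic order for $r_i^{(2)}/r_i$, and we claim no novelty for that observation. Our concern is with unequal bias weights and with the exact constants and exponents.

Our treatment of undirected networks pairs the flux between two positive solutions with their logarithms. This idea is borrowed from the theory of optimal Hardy weights [11], [12]. The case $\tau=1/2$ of Lemma 2 below follows from the standard inequality $4(\sqrt a-\sqrt b)^2\le(a-b)\ln(a/b)$, used in [13]. The square roots in our exponents reflect the diffusive behavior of reversible chains, familiar from the Carne-Varopoulos bound [14].

We are not aware of earlier work on the question studied here. Under the assumptions of Section 3, our contributions are the following.

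- We bound all multiphase Katz centralities of a node in terms of its ordinary Katz centrality (Section 5).
- For three classes of networks, we determine the largest benefit of any fixed number of phases up to a factor $1+o(1)$, and that of $\lfloor\kappa\ln n\rfloor$ phases up to a factor $n^{o(1)}$ (Sections 5 and 6).
- We deduce multiplicative sensitivity bounds for PageRank with optimal exponents (Section 6).

## 3 Model

### 3.1 Parameters

A network has a set $N$ of at most $n$ nodes, where $n\ge2$. Node $i$ gives weight $w_{ij}\ge0$ to node $j$ and weight $\alpha_i>0$ to its own bias ($\alpha_i$ is written $w_{ii}^0$ in [1]). It gives weights $w_{ig},w_{ib}\ge0$ to the good and bad camps. These weights are the same in every phase and satisfy
$$\alpha_i+\sum_j w_{ij}+w_{ig}+w_{ib}\le1 .\tag{1}$$
Let $\mathbf w=(w_{ij})$, $\mathbf D=\operatorname{diag}(\alpha_i)$, and $\Delta=(\mathbf I-\mathbf w)^{-1}$. Inequalities between vectors are entrywise, and $\mathbf e_i$ is the $i$th unit vector.

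### 3.2 Opinion Update Rule

If the camps invest $\mathbf x^{(q)}$ and $\mathbf y^{(q)}$ in phase $q$, the opinions settle at
$$\mathbf v^{(q)}=\Delta\big(\mathbf D\mathbf v^{(q-1)}+\mathbf{w_g}\circ\mathbf x^{(q)}-\mathbf{w_b}\circ\mathbf y^{(q)}\big),$$
where $\circ$ is the entrywise product. The $q$-phase Katz centrality is given by
$$(\mathbf r^{(q)})^T=\mathbf 1^T(\Delta\mathbf D)^{q-1}\Delta .$$
As in [1], we write $\mathbf r=\mathbf r^{(1)}$ and $\mathbf s=\mathbf r^{(2)}$. Note that $r_i\ge1$. Iterating the update rule gives
$$\sum_i v_i^{(p)}=\sum_i r_i^{(p)}\alpha_iv_i^{(0)}+\sum_{q=1}^p\sum_i r_i^{(p-q+1)}\big(w_{ig}x_i^{(q)}-w_{ib}y_i^{(q)}\big).\tag{2}$$

### 3.3 Classes of Networks

We call a network *undirected* if $w_{ij}=A_{ij}/\sigma_i$, where $\mathbf A$ is the adjacency matrix of a simple undirected graph and $\sigma_i\ge1$. Thus each node weights its neighbors equally. We consider three classes, each with a function $\Phi$ and a constant $c=\Phi'(0)$.

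| Class | Networks | $\Phi(z)$ | $c$ |
|---|---|---|---|
| $\mathcal C_1$ | all | $z$ | $1$ |
| $\mathcal C_2$ | undirected | $\frac12\big(3-\sqrt{9-8z}\big)$ | $2/3$ |
| $\mathcal C_3$ | undirected, with all $\alpha_i$ equal or all $w_{ig}$ equal | $\frac12\big(1-\sqrt{1-z}\big)$ | $1/4$ |

## 4 Problem Formulation

The two camps enter (2) through separate terms, so it suffices to consider the good camp. Let $k_g>0$ be its budget, and assume $\mathbf{w_g}\ne\mathbf 0$. Let $X$ be the set of vectors $\mathbf x\ge\mathbf 0$ with $\sum_ix_i\le k_g$. In the setting of bounded investment per node, we also require $x_i\le1$. Put
$$F_q(\mathbf x)=\sum_i r_i^{(q)}w_{ig}x_i,\qquad U_q=\max_{\mathbf x\in X}F_q(\mathbf x).$$

Let $V_p$ be the largest contribution that the camp can make to (2), using $\mathbf x^{(1)},\dots,\mathbf x^{(p)}\in X$ of total cost at most $k_g$. Then $V_1=U_1>0$ and
$$\max_{q\le p}U_q\le V_p\le\sum_{q\le p}U_q .\tag{3}$$
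Without bounds per node, $V_1$ is linear in the budget. So $V_p/V_1$ is then exactly the factor by which a camp confined to the last phase must raise its budget to compensate.

For a given class, let $\Gamma(n,p)$ be the supremum of $V_p/V_1$ over all budgets and all networks in the class with at most $n$ nodes.

**Theorem 1.** *The following hold for each of $\mathcal C_1,\mathcal C_2,\mathcal C_3$, with or without bounded investment per node.*

*(a) Every network in the class satisfies $V_2\le(4+c\ln n)V_1$.*

*(b) For fixed $p$, as $n\to\infty$,*
$$\Gamma(n,p)=(1+o(1))\,\frac{(c\ln n)^{p-1}}{(p-1)!}.$$

*(c) For fixed $\kappa>0$, as $n\to\infty$,*
$$\Gamma(n,\lfloor\kappa\ln n\rfloor)=n^{\gamma(\kappa)+o(1)},\qquad\gamma(\kappa)=\min_{0<z\le1}\big(\Phi(z)-\kappa\ln z\big).$$

*For $\mathcal C_1$ and $\mathcal C_3$, the lower bounds in (b) and (c) hold even if all $\alpha_i$ are equal and all $w_{ig}$ are equal.*

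We prove the upper bounds in Section 5 and the lower bounds in Section 6.

**Centralities as moments.** Both proofs use the following representation. Let $\mathbf L=\mathbf D^{-1}(\mathbf I-\mathbf w)-\mathbf I$. Its off-diagonal entries are nonpositive, and $\mathbf L\mathbf 1\ge\mathbf 0$ by (1). Hence $e^{-t\mathbf L}$ is substochastic for $t\ge0$, and so is
$$\Delta\mathbf D=(\mathbf I+\mathbf L)^{-1}=\int_0^\infty e^{-t}e^{-t\mathbf L}\,dt .$$
Put $m_i(t)=(\mathbf 1^Te^{-t\mathbf L})_i/\alpha_i$. Since $(\mathbf r^{(q)})^T=\mathbf 1^T(\mathbf I+\mathbf L)^{-q}\mathbf D^{-1}$, we get
$$r_i^{(q)}=\int_0^\infty\frac{t^{q-1}}{(q-1)!}\,e^{-t}m_i(t)\,dt=r_i\,\frac{\mathbb E\,T_i^{q-1}}{(q-1)!},\tag{4}$$
where $T_i$ is a random variable with density $e^{-t}m_i(t)/r_i$. For $z<1$, define
$$R_i(z)=r_i\,\mathbb E\,e^{zT_i}=\big(\mathbf 1^T(\mathbf I-\mathbf w-z\mathbf D)^{-1}\big)_i .\tag{5}$$
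For $0\le z<1$, this is the generating function $\sum_{q\ge1}r_i^{(q)}z^{q-1}$. Throughout, we write $\lambda=1-z$.

## 5 Growth of Multiphase Katz Centrality

### 5.1 The Case of General Networks

**Lemma 1.** *In every network, for all $i$, all $q\ge1$, and $0\le z<1$,*
$$r_i^{(q)}\le r_i\sum_{k=0}^{q-1}\frac{(\ln n)^k}{k!},\qquad R_i(z)\le\frac{n^z}{\lambda}\,r_i .$$
*In particular, $s_i\le(1+\ln n)\,r_i$.*

*Proof.* For $u\ge0$ we have $\mathbf 1^Te^{-u\mathbf L}\le n\mathbf 1^T$. Multiplying on the right by $e^{-t\mathbf L}$ gives $m_i(u+t)\le n\,m_i(t)$. Hence $\mathbb P(T_i>u)\le ne^{-u}$. So $T_i$ is stochastically dominated by $\ln n$ plus an exponential variable of mean one. Both claims now follow from (4) and (5). ∎

### 5.2 The Case of Undirected Networks

Let $d_i$ be the degree of node $i$, and put $\mu_i=\sigma_i\alpha_i$. By (1), $\sigma_i-d_i\ge\mu_i$. Define
$$\mathbf B_z=\operatorname{diag}(\sigma_i)\,(\mathbf I-\mathbf w-z\mathbf D)=\operatorname{diag}(\sigma_i-z\mu_i)-\mathbf A .$$
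This is the graph Laplacian plus a diagonal matrix with entries at least $\lambda\mu_i$. So for $z<1$ it is positive definite, and it and its principal submatrices have nonnegative inverses. Let $\mathbf G_z=\mathbf B_z^{-1}$. By symmetry,
$$R_i(z)=\sigma_i(\mathbf G_z\mathbf 1)_i .$$
Row $i$ of the identity $\mathbf B_z\mathbf G_z\mathbf 1=\mathbf 1$ therefore reads
$$(1-z\alpha_i)R_i(z)=1+\mathbf 1^T\mathbf G_z\mathbf A\mathbf e_i .\tag{6}$$

Now let $0\le z<1$. We have $\mathbf B_z=\lambda\mathbf B_0+z\mathbf B_1$ with $\mathbf B_1$ positive semidefinite. We also have $\mathbf G_z=\sum_{k\ge0}z^k(\Delta\mathbf D)^k\mathbf G_0$ with $\Delta\mathbf D$ substochastic. These two facts give, for every $\mathbf u\ge\mathbf 0$,
$$\lambda\,\mathbf u^T\mathbf G_z\mathbf u\le\mathbf u^T\mathbf G_0\mathbf u,\qquad\lambda\|\mathbf G_z\mathbf u\|_\infty\le\mathbf 1^T\mathbf G_0\mathbf u .\tag{7}$$

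We will derive a differential inequality for $\mathbf 1^T\mathbf G_z\mathbf u$. It starts from an inequality that is applied on each edge.

**Lemma 2.** *For all real $\xi,\eta$ and $0\le\tau\le1$,*
$$(e^\xi-1)(e^\eta-1)\le(e^{\xi+\eta}-1)\big(\tau^2\xi+(1-\tau)^2\eta\big).$$

*Proof.* Negating $\xi$ and $\eta$ multiplies both sides by $e^{-\xi-\eta}$. The claim is also invariant under $(\xi,\eta,\tau)\mapsto(\eta,\xi,1-\tau)$. So we may assume $\xi\ge|\eta|$.

If $\eta>0$, then
$$\frac{e^{\xi+\eta}-1}{(e^\xi-1)(e^\eta-1)}=\frac12\coth\frac\xi2+\frac12\coth\frac\eta2\ge\frac1\xi+\frac1\eta .$$
By Cauchy-Schwarz, $(1/\xi+1/\eta)(\tau^2\xi+(1-\tau)^2\eta)\ge1$, and the claim follows.

If $\eta\le0$, the left side equals $-(e^{\xi+\eta}-e^\eta)(e^{-\eta}-1)$, which is at most $(e^{\xi+\eta}-1)\eta$. The claim follows because $e^{\xi+\eta}\ge1$ and $\eta\le\tau^2\xi+(1-\tau)^2\eta$. ∎

**Lemma 3 (entropy inequality).** *Let $\mathbf u\ge\mathbf 0$ be nonzero and $0\le z<1$. Put $\mathbf f=\mathbf G_z\mathbf 1$, $\mathbf g=\mathbf G_z\mathbf u$, and $Z=\mathbf 1^T\mathbf g=\mathbf u^T\mathbf f$. For $0\le\tau\le\frac12$,*
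$$\frac{\lambda}{Z}\frac{dZ}{dz}\le1+\tau^2\ln\frac{(\mathbf 1^T\mathbf f)(\mathbf u^T\mathbf g)}{Z^2}+(1-2\tau)\ln\frac{n\|\mathbf g\|_\infty}{Z}.$$

*Proof.* By continuity in $\mathbf u$, we may assume that $\mathbf u$ is positive. Then $\mathbf f$ and $\mathbf g$ are positive. Differentiating the inverse gives $dZ/dz=\sum_i\mu_if_ig_i$. Summing over the edges $\{i,j\}$ of the graph,
$$Z=\mathbf f^T\mathbf B_z\mathbf g\ge\sum_{\{i,j\}}(f_i-f_j)(g_i-g_j)+\lambda\frac{dZ}{dz}.$$

Apply Lemma 2 with $e^\xi=f_i/f_j$ and $e^\eta=g_j/g_i$, and multiply by $f_jg_i$. This gives
$$-(f_i-f_j)(g_i-g_j)\le(f_ig_j-f_jg_i)(\psi_i-\psi_j),$$
where
$$\psi_i=\tau^2\ln f_i-(1-\tau)^2\ln g_i=\tau^2\ln\frac{f_i}{g_i}-(1-2\tau)\ln g_i .$$
From $\mathbf B_z\mathbf f=\mathbf 1$ and $\mathbf B_z\mathbf g=\mathbf u$, we get $\sum_jA_{ij}(f_ig_j-f_jg_i)=g_i-u_if_i$. Summation by parts therefore yields
$$\lambda\frac{dZ}{dz}\le Z+\sum_i\psi_i\,(g_i-u_if_i).$$

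Both $(g_i/Z)_i$ and $(u_if_i/Z)_i$ are probability vectors. Jensen's inequality gives the first three of the following bounds, and the fourth is immediate:
$$\sum_ig_i\ln\frac{f_i}{g_i}\le Z\ln\frac{\mathbf 1^T\mathbf f}Z,\qquad\sum_iu_if_i\ln\frac{g_i}{f_i}\le Z\ln\frac{\mathbf u^T\mathbf g}Z,$$
$$\sum_ig_i\ln\frac1{g_i}\le Z\ln\frac nZ,\qquad\sum_iu_if_i\ln g_i\le Z\ln\|\mathbf g\|_\infty .$$
Multiply the first two by $\tau^2$ and the last two by $1-2\tau$, and add. ∎

We now integrate this inequality. The functions $\Phi$ of $\mathcal C_2$ and $\mathcal C_3$ are the smaller roots of
$$(a-\Phi)(b-\Phi)=ab\,\lambda,\tag{8}$$
with $(a,b)=(2,1)$ and $(a,b)=(\frac12,\frac12)$ respectively.

**Lemma 4.** *Let $(a,b)$ be one of these two pairs, and let $\Phi$ be the corresponding function. Let $\mathbf u\ge\mathbf 0$ and $Z(z)=\mathbf 1^T\mathbf G_z\mathbf u$. Suppose that $\rho>0$ satisfies*
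$$Z(0)\le\rho,\qquad(\mathbf 1^T\mathbf G_0\mathbf 1)(\mathbf u^T\mathbf G_0\mathbf u)\le n^{a+b}\rho^2 .$$
*Then for $0\le z<1$,*
$$Y(z):=\rho-Z(0)+Z(z)\le\rho\,n^{\Phi(z)}/\lambda .$$

*Proof.* The case $\mathbf u=\mathbf 0$ is trivial. Otherwise, define $\phi(z)$ by $\lambda Y=\rho n^{\phi}$, so that $\phi(0)=0$. By (7), in the notation of Lemma 3,
$$(\mathbf 1^T\mathbf f)(\mathbf u^T\mathbf g)\le n^{a+b-2\phi}Y^2,\qquad n\|\mathbf g\|_\infty\le n^{1-\phi}Y .$$

At a point where $\phi<b$, choose $\tau=(b-\phi)/(a+b-2\phi)\in(0,\frac12]$. Either $b=1$ or $\tau=\frac12$, so $(1-2\tau)(1-\phi)=(1-2\tau)(b-\phi)$. Lemma 3 then gives
$$\lambda Y'\le Z\Big(1+(2\tau^2+1-2\tau)\ln\frac YZ+H\ln n\Big),$$
where
$$H=\tau^2(a+b-2\phi)+(1-2\tau)(b-\phi)=\frac{(a-\phi)(b-\phi)}{a+b-2\phi}>0 .$$
We have $Z\le Y$, $2\tau^2+1-2\tau\le1$, and $Z(1+\ln(Y/Z))\le Y$. Hence $\lambda Y'\le Y(1+H\ln n)$, that is, $\lambda\phi'\le H$.

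This says that $(a-\phi)(b-\phi)/\lambda$ has a nonnegative derivative. So $(a-\phi)(b-\phi)\ge ab\lambda$ as long as $\phi$ stays below $b$. By continuity, $\phi$ cannot reach $b$ at any $z<1$. Comparing with (8) gives $\phi\le\Phi$. ∎

It remains to choose $\mathbf u$ and $\rho$.

**Theorem 2.** *In an undirected network, for every node $i$ and $0\le z<1$,*
$$R_i(z)\le\lambda^{-3}n^{\Phi(z)}r_i,\qquad s_i\le(3+c\ln n)\,r_i,$$
*with the $\Phi$ and $c$ of $\mathcal C_2$. If all bias weights are equal, the same holds with the $\Phi$ and $c$ of $\mathcal C_3$.*

*Proof.* The first inequality is an equality at $z=0$, so the second follows from it by comparing derivatives there.

*Arbitrary bias weights.* Only the component of $i$ affects $R_i$, so assume that the graph is connected. Take $\mathbf u=\mathbf A\mathbf e_i$ and $\rho=r_i$. By (6), $\rho=1+Z(0)$. Since $\mathbf u\le\mathbf 1$, we have $\mathbf u^T\mathbf G_0\mathbf u\le Z(0)\le\rho$.

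Let $\mathbf f=\mathbf G_0\mathbf 1$, and consider an edge $\{j,l\}$ with $f_j>f_l$. Sum the rows of $\mathbf B_0\mathbf f=\mathbf 1$ over $S=\{k:f_k\ge f_j\}$. This shows that the drops of $\mathbf f$ along the edges leaving $S$, which are all positive, add up to at most $|S|$. Hence $f_j-f_l\le n$. It follows that every entry of $\mathbf f$ is at most $f_i+n(n-1)$. As $f_i\le\rho$ and $\rho\ge1$, we get $\mathbf 1^T\mathbf G_0\mathbf 1\le n^3\rho$.

So Lemma 4 applies with $(a,b)=(2,1)$. By (6), $R_i(z)\le Y(z)/\lambda$, which proves the claim.

*Equal bias weights $\alpha$.* Put $\chi_l=\mathbf 1^T\mathbf w^l\mathbf e_i$. By (5),
$$R_i(z)=\sum_{l\ge0}(1-z\alpha)^{-l-1}\chi_l .$$
Take $\rho=r_i=\sum_l\chi_l$. There is an integer $k$ with $0\le k\le1/\alpha$ and $\chi_k\le\alpha\rho$. Take
$$\mathbf u=\mathbf A\mathbf w^k\mathbf e_i=\operatorname{diag}(\sigma_j)\,\mathbf w^{k+1}\mathbf e_i,$$
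so that
$$Z(z)=\sum_{l\ge0}(1-z\alpha)^{-l-1}\chi_{l+k+1}.$$
Then $Z(0)\le\rho$. Also $\mathbf u\le\chi_k\mathbf 1$, so $\mathbf u^T\mathbf G_0\mathbf u\le\chi_kZ(0)\le\alpha\rho^2$. From $\mathbf B_0\mathbf 1\ge\alpha\mathbf 1$ we get $\mathbf 1^T\mathbf G_0\mathbf 1\le n/\alpha$.

So Lemma 4 applies with $a=b=\frac12$. Since $\rho-Z(0)=\sum_{l\le k}\chi_l$,
$$R_i(z)\le(1-z\alpha)^{-k-1}Y(z)\le\lambda^{-2}Y(z).$$
The last step uses $1-z\alpha\ge\lambda^\alpha$ and $\alpha(k+1)\le2$. ∎

**Remark 1.** The NetHEPT graph used in [1] has 15,233 nodes. If each node weights its neighbors equally, Theorem 2 gives $s_i\le5.41\,r_i$ at every node, for every common bias weight.

### 5.3 From Centralities to Investments

**Lemma 5.** *In each of the three classes, for every $\mathbf x\in X$ and $0\le z<1$,*
$$V_1+\sum_{q\ge2}F_q(\mathbf x)z^{q-1}\le\lambda^{-3}n^{\Phi(z)}V_1 .\tag{9}$$

*Proof.* Suppose first that $R_i(z)\le\lambda^{-3}n^{\Phi(z)}r_i$ at every node. Then the sum in (9) is at most $(\lambda^{-3}n^{\Phi(z)}-1)F_1(\mathbf x)$, and $F_1(\mathbf x)\le V_1$. By Lemma 1 and Theorem 2, this covers every case except that of $\mathcal C_3$ with a common camp weight $\bar w$.

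In that case, take $\mathbf u=\mathbf A\mathbf x$ and $\rho=V_1/\bar w=\max_{\mathbf x'\in X}\mathbf r^T\mathbf x'$. By (6),
$$\sum_ix_i(1-z\alpha_i)R_i(z)=\|\mathbf x\|_1+Z(z).$$
In particular, $\|\mathbf x\|_1+Z(0)=\mathbf r^T\mathbf x\le\rho$. Since $\mathbf u\le\|\mathbf x\|_1\mathbf 1$, we have $\mathbf u^T\mathbf G_0\mathbf u\le\|\mathbf x\|_1\rho$. The uniform allocation $(\|\mathbf x\|_1/|N|)\mathbf 1$ belongs to $X$, and $\mathbf G_0\mathbf 1\le\mathbf r$. Hence $\|\mathbf x\|_1\,\mathbf 1^T\mathbf G_0\mathbf 1\le n\rho$.

So Lemma 4 applies with $a=b=\frac12$, and
$$\rho-\mathbf r^T\mathbf x+\sum_ix_iR_i(z)\le Y(z)/\lambda\le\lambda^{-2}n^{\Phi(z)}\rho .$$
Multiplying by $\bar w$ gives (9). ∎

*Proof of the upper bounds in Theorem 1.*

(a) Comparing derivatives in (9) at $z=0$ gives $U_2\le(3+c\ln n)V_1$. Now use (3).

(b) Fix $z\in(0,1)$ and put $t_0=z^{-1}\Phi(z)\ln n$. For $\mathbf x\in X$, consider the measure on $[0,\infty)$ with density $V_1^{-1}\sum_ix_iw_{ig}e^{-t}m_i(t)$. Its mass is at most one. By (9) and Markov's inequality, its mass beyond $t_0+u$ is at most $\lambda^{-3}e^{-zu}$. Its $(q-1)$th moment is therefore at most $(1+o(1))t_0^{q-1}$, uniformly over the networks and $\mathbf x$. By (4),
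$$\frac{U_q}{V_1}\le(1+o(1))\frac{t_0^{q-1}}{(q-1)!}.$$
Sum over $q\le p$ using (3), where the bound for $q=p$ dominates. Then let $z\to0$, so that $\Phi(z)/z\to c$.

(c) By (3) and (9), $V_p\le p\,z^{-p}\lambda^{-3}n^{\Phi(z)}V_1$ for every $z\in(0,1)$. Put $p=\lfloor\kappa\ln n\rfloor$, let $n\to\infty$, and optimize over $z$. ∎

## 6 Extremal Networks and Results

We take $k_g=1$, so that the bounded and unbounded settings coincide. If node $i$ maximizes $r_iw_{ig}$, then
$$V_p/V_1\ge\max_{q\le p}r_i^{(q)}/r_i .\tag{10}$$
A standard tilting argument reduces the problem to estimating $R_i(z)$.

**Lemma 6.** *Suppose that for each large $n$ we have a network and a node $i$ with*
$$R_i(z)/r_i=n^{\Psi(z)+o(1)}\quad\text{for every fixed }z\in(-\delta,1),\tag{11}$$
*where $\delta>0$, $\Psi$ is continuously differentiable, and $\Psi'(0)>0$. Then for fixed $p$ and fixed $\kappa>0$,*
$$\frac{r_i^{(p)}}{r_i}\ge(1-o(1))\frac{(\Psi'(0)\ln n)^{p-1}}{(p-1)!},$$
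$$\max_{q\le\kappa\ln n}\frac{r_i^{(q)}}{r_i}\ge n^{\inf_{0<z<1}(\Psi(z)-\kappa\ln z)-o(1)} .$$

*Proof.* For $z<0$, Jensen's inequality gives $\mathbb ET_i\ge(\Psi(z)/z-o(1))\ln n$. Let $z\to0$, and use (4) together with $\mathbb ET_i^{p-1}\ge(\mathbb ET_i)^{p-1}$. This proves the first bound.

The function $\Psi$ is a limit of convex functions, so $k(z)=z\Psi'(z)$ increases continuously from $0$ on $[0,1)$. Fix $z\in(0,1)$ with $k(z)<\kappa$. Let $J$ take the value $q-1$ with probability $z^{q-1}r_i^{(q)}/R_i(z)$. For small fixed $|h|$,
$$\mathbb E\,e^{hJ}=n^{\Psi(ze^h)-\Psi(z)+o(1)} .$$
By Chernoff's bound, $J/\ln n\to k(z)$ in probability. So some value $q-1=(k(z)+o(1))\ln n$ has probability $n^{-o(1)}$. For large $n$, this $q$ is at most $\kappa\ln n$ and satisfies
$$r_i^{(q)}/r_i\ge n^{\Psi(z)-k(z)\ln z-o(1)} .$$
Now let $z$ increase to the supremum of its allowed values. Then $k(z)\to\kappa$ or $z\to1$. In both cases $(\kappa-k(z))\ln z\to0$, and the second bound follows. ∎

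For each class and each fixed $\beta\in(0,1)$, we construct networks in which a maximizer of $r_iw_{ig}$ satisfies (11). The functions $\Psi$ will satisfy $\Psi\to\Phi$ uniformly on $[0,1)$ and $\Psi'(0)\to c$ as $\beta\to1$. By (10) and Lemma 6, this proves the lower bounds in Theorem 1.

In all constructions, $w_{ib}=0$, $n$ is large, and $z$ is fixed with $0<\lambda<1/\beta$. The first two use layers $0,\dots,K$, where $K=\lceil\ln^2n\rceil$. They have a common bias weight $\alpha$ and a common camp weight $\alpha^2$. We put $\omega=1-\alpha-\alpha^2$.

### 6.1 The Case of General Networks

Let layer $k$ have $n_k=\lceil n^{k/K}/(2K+2)\rceil$ nodes. There are at most $n$ nodes in total, and $n_k=n^{k/K+o(1)}$ uniformly in $k$. Take $\alpha=\beta(\ln n)/K$. Each node of layer $k\ge1$ spreads the weight $\omega$ evenly over layer $k-1$. Nodes of layer $0$ give no weight to any node.

For a node $j$ in layer $k$, (5) gives
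$$R_j(z)=\sum_{l=k}^K\frac{n_l}{n_k}\,\frac{\omega^{l-k}}{(1-z\alpha)^{l-k+1}} .$$
Here $\ln(\omega/(1-z\alpha))=-\lambda\alpha+O(\alpha^2)$ and $K\alpha^2=O(1)$. So the $l$th term is $n^{(l-k)(1-\beta\lambda)/K+o(1)}$, and uniformly in $k$,
$$R_j(z)=n^{(1-k/K)(1-\beta\lambda)+o(1)} .$$
Setting $z=0$ shows that a maximizer of $r_j$ lies in a layer $k=o(K)$. It therefore satisfies (11) with $\Psi(z)=\beta z$. This settles $\mathcal C_1$.

### 6.2 The Case of Undirected Networks with Equal Weights

Put
$$h=\Big\lfloor\tfrac12\log_2\frac n{K+1}\Big\rfloor,\qquad Q=4^h,\qquad n_k=2^{h+\lfloor hk/K\rfloor}.$$
Let layer $k$ have $n_k$ nodes. There are at most $n$ nodes in total, and $n_k=n^{(1+k/K)/2+o(1)}$ uniformly in $k$.

Join layers $k$ and $k+1$ by $n_kn_{k+1}/Q$ disjoint complete bipartite graphs. Each has $Q/n_{k+1}$ nodes in layer $k$ and $Q/n_k$ nodes in layer $k+1$. All these numbers are integers. Every node of layer $k$ then has $Q/n_k$ neighbors in each adjacent layer. Take $\sigma_j=d_j/\omega$ and $\alpha=\beta^2(\ln n)^2/(8K^2)$.

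Define $\vartheta>0$ by $\cosh\vartheta=(1-z\alpha)/\omega$. Then $\vartheta=(1+o(1))\sqrt{2\lambda\alpha}$, so
$$\vartheta K=\big(\tfrac12\beta\sqrt\lambda+o(1)\big)\ln n .$$

For a vector $\mathbf f$ with value $f_k$ on layer $k$, the equation $\mathbf B_z\mathbf f=\mathbf 1$ reads
$$\epsilon_k\cosh\vartheta\;f_k-f_{k-1}-f_{k+1}=n_k/Q .$$
Here $\epsilon_k\in\{1,2\}$ is the number of layers adjacent to layer $k$, and $f_{-1}=f_{K+1}=0$. Direct substitution shows that the solution is
$$f_k=\sum_{l=0}^K\frac{\cosh(\vartheta\min\{k,l\})\,\cosh(\vartheta(K-\max\{k,l\}))}{\sinh\vartheta\,\sinh(\vartheta K)}\cdot\frac{n_l}Q .$$
The first fraction equals $e^{-\vartheta|k-l|}n^{o(1)}$, uniformly in $k$ and $l$. A node $j$ in layer $k$ has $\sigma_j=\epsilon_kQ/(\omega n_k)$. Since $\beta\sqrt\lambda<1$, we obtain
$$R_j(z)=n^{o(1)}\max_l\frac{n_l}{n_k}e^{-\vartheta|k-l|}=n^{(1-k/K)(1-\beta\sqrt\lambda)/2+o(1)} .$$
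Again a maximizer of $r_j$ lies in a layer $k=o(K)$. It satisfies (11) with $\Psi(z)=\frac\beta2(1-\sqrt{1-z})$. This settles $\mathcal C_3$.

### 6.3 The Case of Undirected Networks with Unequal Weights

Here a path suffices, with bias weights that decay as the inverse square of the distance from one end. Take the path $1,\dots,n$ and put $\mu_j=2\beta/j^2$. Let $\sigma_1=2+\mu_1$, and let $\sigma_j=d_j+\mu_j$ for $j\ge2$. Put $\alpha_j=\mu_j/\sigma_j$. Let $w_{1g}=1/\sigma_1$, and let all other camp weights be zero. Then (1) holds, and node $1$ maximizes $r_jw_{jg}$.

We have $R_1(z)=\sigma_1\mathbf 1^T\mathbf g$, where $\mathbf g=\mathbf G_z\mathbf e_1$. Let $\nu\in(1,2)$ solve $\nu(\nu-1)=2\beta\lambda$. We claim that
$$\mathbf 1^T\mathbf g=n^{2-\nu+o(1)} .\tag{12}$$

Since $\mathbf B_z\mathbf 1\ge\mathbf e_1$, we have $g_j\le1$. The diagonal entries of $\mathbf B_z$ are at most $4$, so the rows of $\mathbf B_z\mathbf g=\mathbf e_1$ give $g_j\ge4^{-j}$. For any sequence $(h_j)$ and $2\le j<n$,
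$$(\mathbf B_z\mathbf h)_j=2h_j-h_{j-1}-h_{j+1}+\nu(\nu-1)h_j/j^2 .$$
At $j=n$, the same formula holds with $h_{n+1}-h_n$ added. For $h_j=j^{\varphi}$ or $h_j=j^{1-\varphi}$, the displayed expression equals
$$\big(\nu(\nu-1)-\varphi(\varphi-1)+O(1/j)\big)h_j/j^2 .$$
For each $\varphi$ below there is thus a $j_0$, independent of $n$, such that the following holds for $j_0<j\le n$.

- If $\nu<\varphi<2$, the decreasing sequence $h_j=j^{1-\varphi}$ satisfies $(\mathbf B_z\mathbf h)_j\le0$.
- If $1<\varphi<\nu$, the sequence $h_j=j^{1-\varphi}+n^{1-2\varphi}j^\varphi$ has $h_{n+1}\ge h_n$ and satisfies $(\mathbf B_z\mathbf h)_j\ge0$.

On these indices $(\mathbf B_z\mathbf g)_j=0$, and the corresponding principal submatrix has a nonnegative inverse. Hence for $j>j_0$, we have $g_j\ge(g_{j_0}/h_{j_0})h_j$ in the first case, and the reverse inequality in the second. In both cases $g_{j_0}/h_{j_0}=\Theta(1)$ and $\sum_{j_0<j\le n}h_j=\Theta(n^{2-\varphi})$. Letting $\varphi\to\nu$ from either side proves (12).

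Since $\nu=\frac12(1+\sqrt{1+8\beta\lambda})$, node $1$ satisfies (11) with
$$\Psi(z)=\tfrac12\Big(\sqrt{1+8\beta}-\sqrt{1+8\beta(1-z)}\Big).$$
As $\beta\to1$, this tends uniformly to $\frac12(3-\sqrt{9-8z})$, and $\Psi'(0)\to2/3$. This settles $\mathcal C_2$ and completes the proof of Theorem 1. ∎

### 6.4 Consequences

**Number of useful phases.** By Lemma 1 and (3), $V_p\le pnV_1$ in every network. Theorem 1(c) tells us when the exponent $1$ is reached. In $\mathcal C_1$ we have $\gamma(\kappa)=\kappa\ln(e/\kappa)$ for $\kappa\le1$, so it is reached at $\ln n$ phases. In $\mathcal C_2$ we have $\Phi'(1)=2$, so it is reached at $2\ln n$ phases. In $\mathcal C_3$ we have $\gamma(\kappa)<1/2$ for every $\kappa$.

**Loss of a myopic camp.** The myopic camp of [1] places an optimal single-phase allocation in the first of two phases. Since $s_i\ge\alpha_ir_i$, it contributes at least $V_1\min_i\alpha_i$. By Theorem 1(a), it retains at least the fraction $\min_i\alpha_i/(4+c\ln n)$ of the farsighted optimum. We do not claim that this fraction is sharp.

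**Sensitivity of PageRank.** For a stochastic $n\times n$ matrix $\mathbf P$, PageRank with damping factor $\zeta$ and uniform restart is $\pi_\zeta^T=\frac{1-\zeta}n\mathbf 1^T(\mathbf I-\zeta\mathbf P)^{-1}$.

**Corollary 1.** *Let $0<\zeta<\zeta'<1$ have odds ratio $\Omega=\frac{\zeta'(1-\zeta)}{\zeta(1-\zeta')}$. Every node satisfies*
$$\pi_{\zeta'}(i)\le n^{1-1/\Omega}\,\pi_\zeta(i).$$
*If $\mathbf P$ is the random walk on a simple undirected graph without isolated nodes, then also*
$$\pi_{\zeta'}(i)\le\Omega^2\,n^{(1-1/\sqrt\Omega)/2}\,\pi_\zeta(i).$$
*For fixed $\Omega$, neither exponent of $n$ can be lowered in a bound that holds for all $\zeta$.*

*Proof.* Take $\mathbf w=\zeta\mathbf P$, common bias weight $\alpha=1-\zeta$, zero camp weights, and $\lambda=1/\Omega$. Then $\zeta'=\zeta/(1-z\alpha)$, and (5) gives $\pi_{\zeta'}(i)/\pi_\zeta(i)=\lambda R_i(z)/r_i$. The bounds follow from Lemma 1 and Theorem 2, which do not involve the camp weights.

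For sharpness, use Sections 6.1 and 6.2 with zero camp weights and $\omega=1-\alpha$. In Section 6.1, also give each node of layer $0$ a loop of weight $\omega$. The estimates for a node of layer $1$ are unchanged. Now let $\beta\to1$. ∎

**Remark 2.** Negative weights, which [1] allows, rule out any such bound. Take four nodes with $w_{21}=\frac12$, $w_{31}=w_{41}=-\frac34$, and no other network weights. Let $\alpha_1=\alpha_2=\frac12$ and $\alpha_3=\alpha_4=\frac1{12}$. Then $r_1=0$ and $s_1=\frac18$. If only node $1$ gives weight to the camp, then $V_1=0<V_2$.

## 7 Conclusion

For nonnegative weights that stay fixed across phases, we determined how much a camp can gain from additional phases. In the worst case, one extra phase is worth a factor asymptotic to $\ln n$. The factor drops to $\frac23\ln n$ on simple undirected graphs with equal neighbor weights. It drops to $\frac14\ln n$ if the nodes also share a bias weight or a camp weight. In each class, a single function $\Phi$ gives the answer both for a fixed number of phases and for a logarithmic number.

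Several questions remain. We have not determined the second-order term of $\Gamma(n,2)$. Our extremal networks use bias weights that tend to zero, so the sharp constants for bias weights bounded away from zero may be smaller. Finally, our results do not cover camp weights that depend on the biases, where early investment also changes the effect of later investment.
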